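# Scaling Up a Strictly Feasible Monotone Linear Complementarity Problem Slows the Modified Projection and Contraction Method Only Polylogarithmically

Claude

*Autonomous unpublished manuscript*

**Abstract**

He's projection and contraction (PC) methods for monotone linear complementarity problems use no estimate of the matrix norm, but their known rate bounds deteriorate polynomially with this norm. We fix a problem in $l$ variables, multiply its data by $\beta\ge2$, and count the iterations needed for a fixed accuracy from bounded starting points. For a strictly feasible problem without equations, the step-size that He introduced to obtain linear convergence needs $\Theta(\beta)$ iterations in the worst case. His modified method, which takes the larger of two step-sizes, needs only $O(\log^l\beta)$. The exponent cannot be lowered below $l-1$ if the relaxation factors may vary freely around 1. If there is also a strictly complementary solution, accuracy $\varepsilon$ costs $O(\log^{l+1}\beta+\log(1/\varepsilon))$ iterations. For a mixed problem with an interior point and a nontrivial equation, the over-relaxed modified method again needs $\Theta(\beta)$ iterations in the worst case.

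## 1. Introduction

Let $M\ne0$ be a positive semidefinite $l\times l$ matrix, possibly nonsymmetric, let $q\in R^l$, and put $w(u)=Mu+q$. Given a subset $I$ of $L=\{1,\dots,l\}$, consider the problem

$$
\text{(GLCP)}\qquad u_i\ge0,\quad w_i(u)\ge0,\quad u_iw_i(u)=0\quad(i\in I),\qquad w_i(u)=0\quad(i\notin I).\tag{1}
$$

He [4] solved (1) by a PC method with a step-size $\rho_{\rm prime}$. In [6] he introduced a second step-size $\rho_{\rm new}$, which gives linear convergence and requires no estimate of $\|M\|$. For computation he recommended $\max\{\rho_{\rm prime},\rho_{\rm new}\}$. Following [6], we call the last two choices the *new* and the *modified* method. They receive the same guarantee in [6].

What does it cost not to know the norm? To isolate this question, we normalize $\|M\|=1$ and give the methods the data $(\beta M,\beta q)$ with $\beta\ge2$. The solutions stay the same, and $\beta$ is the norm that the methods do not know.

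The contraction inequality of [6] gives $O(\beta^2\log(1/\varepsilon))$ iterations. Linear convergence of related methods was proved by He [5] and by Solodov and Tseng [12]. Chen, Fu, He and Yuan [1] later obtained $O(1/k)$ rates without an error bound. For the unpreconditioned methods, all the estimates that we know are polynomial in $\beta$. The usual remedy is to add a procedure that adjusts the scale, as in He and Liao [7]. We study the methods of [6] without such a procedure.

We prove that both methods need $O(\beta\log(1/\varepsilon))$ iterations on every solvable problem. For a fixed small accuracy and bounded starting points, we obtain the following worst-case counts.

| Problem | Method | Iterations |
|---|---|---|
| $I=L$, strictly feasible | new | $\Theta(\beta)$ |
| $I=L$, strictly feasible | modified | $O(\log^l\beta)$ |
| $I\neq\emptyset$, an interior point, a nontrivial equation | modified, over-relaxed | $\Theta(\beta)$ |

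Each line holds for every problem of its class, with constants depending on the problem. Thus taking the maximum of the two step-sizes changes the order of the complexity, and a single equation can undo the gain. We also construct problems on which the modified method takes $\Omega(\log^{l-1}\beta)$ iterations for suitable relaxation factors near 1.

The main proof draws on two older ideas. The use of an interior point to limit the steps of a relaxation method is classical; see Goffin [2]. Induction over the constraints met by a trajectory goes back at least to Sinai's work on billiards [11]. The closest counting result that we know is due to Güntürk and Thao [3]. For relaxed projections onto finitely many subspaces, they bound the number of displacements above a threshold by a power of its logarithm. We instead bound the time that a trajectory, whose steps may both shrink and grow, spends away from a polyhedron.

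Section 2 collects the background. Section 3 states the algorithms and estimates the profit of one iteration. Section 4 proves the polylogarithmic bound, Section 5 gives the lower bounds, and Section 6 contains some closing remarks.

Norms are Euclidean, logarithms have base 2, and $x_\pm=\max\{\pm x,0\}$ componentwise. We take $0<\varepsilon\le1/2$. The letters $c,C$ denote positive constants that may change from line to line. They may depend on problem (1), on the interval of relaxation factors and on a bound for $\|u^0\|$. They never depend on $\beta$, $\varepsilon$, $k$ or the particular relaxation factors.

## 2. Theoretical Background

Let $\Omega=\{u\mid u_i\ge0,\ i\in I\}$ and let $P$ be the projection onto $\Omega$. The solution set $\Omega^*$ of (1) is assumed to be nonempty. For $u\in\Omega$ we write $w=w(u)$ and

$$
y=P(u-\beta w),\qquad e=u-y,\qquad \varphi=e^Tw,\qquad g=w+M^Te .\tag{2}
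$$

For the data $(\beta M,\beta q)$, the residual, the merit function and the direction of [6] are $e$, $\beta\varphi$ and $\beta g$. We also need the unscaled quantities $\bar y=P(u-w)$ and $\bar e=u-\bar y$.

Since $M(u-v)=w-w(v)$, every $v$ satisfies

$$
g^T(u-v)=\varphi+(u-v)^TM(u-v)+w(v)^T(y-v).\tag{3}
$$

For $v\in\Omega^*$ this gives the basic inequality of [4]. We shall also use (3) at points that are not solutions.

A solution $\hat u$ is *strictly complementary* if $\hat u_i+w_i(\hat u)>0$ for all $i\in I$. The following error bounds are due to Robinson [10] and Mangasarian [9], respectively.

**Lemma 1.** (a) *On every bounded set, $\operatorname{dist}(u,\Omega^*)\le C\|\bar e\|$.*

(b) *If $I=L$ and there is a strictly complementary solution, then*

$$
\operatorname{dist}(u,\Omega^*)\le C\big(\|w_-\|+(u^Tw)_+\big)\qquad\text{for all }u\ge0 .
$$

*Proof.* The map $u\mapsto\bar e$ is piecewise affine, so its inverse is upper Lipschitz at $0$ by [10]. This gives (a) for small $\|\bar e\|$, and boundedness gives the rest.

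For (b), let $\hat u$ be strictly complementary. The linear system

$$
u\ge0,\qquad w(u)\ge0,\qquad w(\hat u)^Tu+\hat u^Tw(u)\le0
$$

is satisfied by $\hat u$, and all its solutions lie in $\Omega^*$. The left side of its last inequality equals $u^Tw-(u-\hat u)^TM(u-\hat u)\le u^Tw$. By Hoffman's theorem [8], the distance to the solutions of a consistent linear system is at most a constant times the violation. ∎

## 3. The Two Algorithms and the Profit of an Iteration

Let $g_B$ be obtained from $g$ by setting to zero the components with $i\in I$, $u_i=0$ and $g_i\ge0$. In the notation (2), the step-sizes of [6], multiplied by $\beta$, are

$$
\tau_{\rm new}=\frac{\beta\|e\|^2}{\|e+\beta M^Te\|^2},\qquad
\tau_{\rm prime}=\frac{\varphi}{\|g_B\|^2}.
$$

Both are well defined and positive for $u\in\Omega\setminus\Omega^*$ [6].

**PC Algorithm** (He [6], applied to $(\beta M,\beta q)$)

*Step 0.* Fix $0<\Delta_1\le\Delta_2<2$ and $u^0\in\Omega$. Put $k=0$.

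*Step 1.* Evaluate (2) at $u^k$, and stop if $e=0$.

*Step 2.* Take $\tau=\tau_{\rm new}$ (new method) or $\tau=\max\{\tau_{\rm prime},\tau_{\rm new}\}$ (modified method). Pick any $\gamma_k\in[\Delta_1,\Delta_2]$ and put $t_k=\gamma_k\tau$.

*Step 3.* Put $u^{k+1}=P(u^k-t_kg)$, increase $k$ by one, and return to Step 1.

We measure accuracy by distance, which does not involve the scale:

$$
d_k=\operatorname{dist}(u^k,\Omega^*),\qquad N(\beta,\varepsilon)=\min\{k\mid d_k\le\varepsilon\}.
$$

When one iteration is considered, we write $u,u^+,t,\gamma$ for $u^k,u^{k+1},t_k,\gamma_k$. Since $\tau_{\rm new}\ge\beta/(1+\beta)^2$, both methods satisfy

$$
t\ge\frac{\Delta_1}{4\beta}.\tag{4}
$$

As in the analysis of extragradient step-sizes (cf. [13]), we use a profit function,

$$
\psi(s)=\min_{x\in\Omega}\big\{\|x-u\|^2+2s[\varphi+g^T(x-u)]\big\},\qquad s\ge0 .
$$

It is concave, and $\psi(0)=0$.

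**Lemma 2.** *For every $v\in\Omega$,*

$$
\|u^+-v\|^2\le\|u-v\|^2-\psi(t)-2t\,w(v)^T(y-v).\tag{5}
$$

*Proof.* For $s=t$, the expression in braces is $\|x-(u-tg)\|^2$ plus a constant. Its minimizer over $\Omega$ is $u^+$, so its value at $v$ is at least $\psi(t)+\|u^+-v\|^2$. Now apply (3). ∎

**Lemma 3.** *We have $\varphi\ge\frac34\|\bar e\|^2$. Both methods satisfy*

$$
\psi(t)\ge c\,\frac{\|e\|^2}{\beta^2},\qquad \psi(t)\ge c\,\frac{\|\bar e\|^2}{\beta}.\tag{6}
$$

*The modified method also satisfies*

$$
\psi(t)\ge c\,\frac{\varphi^2}{\|g\|^2}.\tag{7}
$$

*Proof.* Let $x\in\Omega$. By (2),

$$
\varphi+g^T(x-u)=w^T(x-y)+(M^Te)^T(x-u).\tag{8}
$$

The projection property gives $\beta w^T(x-y)\ge e^T(x-y)=\|e\|^2+e^T(x-u)$. Also $g^T(x-u)\ge g_B^T(x-u)$. Inserting either estimate into the definition of $\psi$ and minimizing over $R^l$, we get

$$
\psi(s)\ge s\Big(2-\frac s{\tau_{\rm new}}\Big)\frac{\|e\|^2}{\beta},\qquad
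\psi(s)\ge s\Big(2-\frac s{\tau_{\rm prime}}\Big)\varphi .
$$

Hence $\psi(2\tau)\ge0$ for both methods. By concavity, $\psi\ge0$ on $[0,2\tau]$ and

$$
\psi(t)\ge(1-\Delta_2/2)\,\psi(s)\qquad(0\le s\le t).\tag{9}
$$

The choice $s=\gamma\tau_{\rm new}$ proves the first part of (6). For the modified method, $s=\gamma\tau_{\rm prime}$ proves (7).

The projection property also gives

$$
w^T(x-\bar y)\ge\|\bar e\|^2+\bar e^T(x-u),\qquad
\beta w^T(\bar y-y)\ge e^T(e-\bar e)\ge\tfrac12(\|e\|^2-\|\bar e\|^2).
$$

Since $\beta\ge2$, it follows from (8) that

$$
\varphi+g^T(x-u)\ge\tfrac34\|\bar e\|^2+\frac{\|e\|^2}{2\beta}+(\bar e+M^Te)^T(x-u).
$$

Taking $x=u$ gives the bound for $\varphi$. Moreover, for $s\le1/(2\beta)$,

$$
\psi(s)\ge\tfrac32s\|\bar e\|^2+\frac s\beta\|e\|^2-2s^2(\|\bar e\|^2+\|e\|^2)\ge s\|\bar e\|^2 .
$$

By (4) we may take $s=\Delta_1/(4\beta)$ in (9), which proves the second part of (6). ∎

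For $v\in\Omega^*$ we have $w(v)^T(y-v)\ge0$. Therefore (5) shows that $\|u^k\|\le R$, with $R$ independent of $\beta$, and that

$$
d_{k+1}^2\le d_k^2-\psi(t_k).\tag{10}
$$

Lemma 1(a) and (6) now give $d_{k+1}^2\le(1-c/\beta)d_k^2$. This proves our first result.

**Theorem 1.** *On every solvable problem (1), both methods satisfy $N(\beta,\varepsilon)\le C\beta\log(1/\varepsilon)$.*

## 4. Convergence Results

In this section $I=L$, and the problem is *strictly feasible*: there is a $v\ge0$ with $w(v)>0$. The main result is the following.

**Theorem 2.** *Let $I=L$ and let (1) be strictly feasible. Then the modified method satisfies*

$$
N(\beta,\varepsilon)\le C\,\varepsilon^{-2}\log^l\beta .\tag{11}
$$

*If, in addition, there is a strictly complementary solution, then*

$$
N(\beta,\varepsilon)\le C\log^l\beta\cdot\min\Big\{\log\beta,\ \log\frac1\varepsilon\Big\}+C\log\frac1\varepsilon .\tag{12}
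$$

To prepare the proof, write

$$
g=\hat g-M^Ty,\qquad \hat g=w+M^Tu,\qquad \|\hat g\|\le G:=2R+\|q\| .
$$

Thus $g$ can be large only if $y$ is large. We shall show that this cannot last long.

Put $r=\min_iw_i(v)>0$. The constraints are given by the affine functions

$$
f_i(u)=w_i(u),\qquad f_{l+i}(u)=u_i\qquad(1\le i\le l),
$$

all of which are 1-Lipschitz. Their subsets span finitely many linear spaces $E$ of affine functions. We attach a function $h_E$ to each of these spaces.

- If $E$ does not contain the constant function 1, then $(f,f')\mapsto\nabla f^T\nabla f'$ is an inner product on $E$. Let $h_E\in E$ represent evaluation at $v$, so that $\nabla h_E^T\nabla f=f(v)$ for all $f\in E$.
- If $1\in E$, let $h_E(u)=-\frac12\|u-v\|^2$.

Fix a number $Y$, independent of $\beta$, such that

$$
Y\ge G+2,\qquad rY\ge2v^Tw(v),\qquad rY\ge2G\|\nabla h_E\|\quad\text{whenever }1\notin E .
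$$

We call iteration $k$ *stiff* if $\|y^k\|>Y$.

**Lemma 4.** *There are at most $C\log^l\beta$ consecutive stiff iterations.*

*Proof.* Every iteration has the form

$$
u^+-u=-t\hat g+\sum_{i=1}^{2l}\lambda_i\nabla f_i,\qquad
\lambda_i=ty_i,\quad\lambda_{l+i}=(tg_i-u_i)_+\quad(i\le l).\tag{13}
$$

We say that it *uses* $f_i$ if $\lambda_i>0$. For a stiff iteration put $\sigma=t\|y\|$. We claim that

$$
\sigma\ge c/\beta,\qquad\|u^+-u\|\le2\sigma,\tag{14}
$$

$$
|f_i(u)|\le C\sigma\quad\text{if $f_i$ is used},\tag{15}
$$

$$
h_E(u^+)-h_E(u)\ge r\sigma/2\quad\text{if all the used functions lie in $E$}.\tag{16}
$$

The inequalities (14) follow from (4) and $\|g\|\le G+\|y\|\le2\|y\|$.

If $w_i$ is used, then $y_i>0$ and $\beta w_i=u_i-y_i$. Both $u_i$ and $y_i$ lie in $[0,\|y\|]$, so $|w_i|\le\|y\|/\beta\le4\sigma/\Delta_1$. If $f_{l+i}$ is used, then $u_i^+=0$, so $u_i\le2\sigma$. This proves (15).

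If $1\notin E$, then (13) gives

$$
h_E(u^+)-h_E(u)=-t\nabla h_E^T\hat g+\sum_i\lambda_if_i(v)
\ge t\big(r\|y\|-G\|\nabla h_E\|\big)\ge r\sigma/2 .
$$

If $1\in E$, then (5) gives

$$
h_E(u^+)-h_E(u)\ge t\,w(v)^T(y-v)\ge t\big(r\|y\|-v^Tw(v)\big)\ge r\sigma/2 .
$$

This proves (16).

We now show by induction that, for $j=0,\dots,l$, there is an integer $T_j\le C\log^j\beta$ with the following property:

> The functions used in any $T_j$ consecutive stiff iterations span a space of dimension greater than $j$.

We may take $T_0=1$. Indeed, a stiff iteration uses some $w_i$, and this function is nonzero because $w_i(v)>0$.

Suppose that $T_{j-1}$ has been found, where $1\le j\le l+1$. Consider a run of consecutive stiff iterations whose used functions span a space $E$ of dimension at most $j$. Cut the run into blocks of $T_{j-1}$ iterations, discarding an incomplete last block. By the induction hypothesis, the functions used in each block span all of $E$.

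Let a block lead from $u$ to $u'$, and let $\Sigma$ be the sum of its numbers $\sigma$. By (14) and (15), every function used in the block satisfies $|f_i(u)|\le C\Sigma$. There are two cases.

*Case 1: $1\notin E$.* The function $h_E$ is a linear combination of the functions used in the block. The coefficients can be bounded by a constant, since the $f_i$ have only finitely many subsets. Hence $|h_E(u)|\le C\Sigma$. With (14) and (16), this gives

$$
h_E(u')-h_E(u)\ge c\big(|h_E(u)|+1/\beta\big),\tag{17}
$$

where we may assume $c<1$. While $h_E$ is negative, each block multiplies $1/\beta-h_E$ by at most $1-c$. Once $h_E$ is nonnegative, each block multiplies $1/\beta+h_E$ by at least $1+c$. Since $|h_E|\le C$ at all iterates, there are at most $C\log\beta$ blocks.

*Case 2: $1\in E$.* The same argument, applied to the function 1, gives $1\le C\Sigma$. By (16), each block increases $h_E$ by at least $c$. Since $h_E$ is bounded on the iterates, there are at most $C$ blocks.

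In both cases the run is shorter than $\lceil C\log\beta\rceil T_{j-1}$, and for $j\le l$ we take this number as $T_j$.

Finally, take $j=l+1$. This imposes no restriction on the run, because the affine functions on $R^l$ form a space of dimension $l+1$. Every block of $T_l$ iterations spans this whole space, so Case 2 applies. The run therefore has length at most $CT_l$. ∎

*Proof of Theorem 2.* In an iteration that is not stiff, $\|g\|\le G+Y$. By (6), (7) and (10),

$$
d_{k+1}^2\le d_k^2-c\big(\varphi+\|e\|/\beta\big)^2 .\tag{18}
$$

Lemmas 1(a) and 3 give $\varphi\ge cd_k^2$. Thus such an iteration increases $d_k^{-2}$ by at least $c$, and no iteration decreases it. At most $C\varepsilon^{-2}$ such iterations occur before $d_k\le\varepsilon$. Lemma 4 now proves (11).

Suppose that there is a strictly complementary solution. Since $e=\min\{u,\beta w\}$, we have $\|w_-\|\le\|e\|/\beta$, and $w_i=e_i/\beta$ wherever $y_i>0$. In an iteration that is not stiff,

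$$
u^Tw=\varphi+y^Te/\beta\le\varphi+Y\|e\|/\beta .
$$

Lemma 1(b) gives $d_k\le C(\varphi+\|e\|/\beta)$, and (18) becomes

$$
d_{k+1}\le(1-c)d_k .\tag{19}
$$

By Lemma 4, the first term of (12) bounds the time needed to reach $d_k\le\max\{\varepsilon,1/\beta\}$.

The map $u\mapsto e$ is $(2+\beta)$-Lipschitz and vanishes on $\Omega^*$. Once $d_k\le1/\beta$, we therefore have $\|y^k\|\le R+2\le Y$. From then on no iteration is stiff, and (19) holds at every step. This gives the second term of (12). ∎

**Remark 1.** Suppose also that $M\ge0$ entrywise and that all entries of $MM^T$ are at least $\nu>0$. This holds for both test matrices in [6] on which Lemke's method takes exponential time. Then $\log^l\beta$ can be replaced by $\log\beta$ in Lemma 4 and Theorem 2.

To see this, take $Y\ge2G/\nu$. Since $u^+\ge u-tg$, we have $w(u^+)\ge w+t(MM^Ty-M\hat g)$. So a stiff iteration increases every $w_i$ by at least $\nu\sigma/2$. In such an iteration $\min_iw_i<0$, since otherwise $0\le y\le u$. Also $y\ge\beta w_-$, so $\sigma\ge c(\|w_-\|+1/\beta)$. Hence (17) holds for each single stiff iteration, with $\min_iw_i$ in place of $h_E$.

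## 5. Lower Bounds

We call $v$ an *interior point* of (1) if $v_i>0$ and $w_i(v)>0$ for $i\in I$, and $w_i(v)=0$ for $i\notin I$. An equation of (1) is *nontrivial* if its row of $M$ is nonzero.

**Theorem 3.** *Let $I\ne\emptyset$ and let $v$ be an interior point. Consider either of the following situations.*

(a) *$I=L$, $M^Tv\ne0$, and the new method is used.*

(b) *There is a nontrivial equation, $\Delta_1>1$, and the modified method is used.*

*Then there are $\delta,c>0$ with the following property. If $\|u^0-v\|\le\delta$, and in case (b) $u^0$ violates an equation, then $N(\beta,\varepsilon)\ge c\beta$ for all $\varepsilon\le\delta$ and all sufficiently large $\beta$.*

Every problem of Theorem 2 has a point $v$ as in (a), obtained by perturbing a strictly feasible point. Transportation problems with positive costs, supplies and demands, such as the balanced problems tested in [6], meet the conditions on the problem in (b).

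*Proof.* Choose $\delta$ so that $u_i\ge\delta$ and $w_i\ge\delta$ for all $i\in I$ on the closed ball $U$ of radius $3\delta$ about $v$. In case (a), require also that $M^Tu\neq0$ on $U$. The ball $U$ contains no solution. For large $\beta$ and $u\in U$,

$$
e_i=u_i\quad(i\in I),\qquad e_i=\beta w_i\quad(i\notin I),\qquad g_B=g .
$$

Since $w(v)^Ty\ge0$, inequality (5) gives

$$
\|u^+-v\|^2\le\|u-v\|^2+2t\,v^Tw(v).\tag{20}
$$

It suffices to prove that $t_k\le C/\beta$ as long as the iterates stay within $2\delta$ of $v$. By (20) they then stay there for $c\beta$ iterations, and there $d_k>\delta$.

In case (a), $\tau_{\rm new}=\beta\|u\|^2/\|u+\beta M^Tu\|^2\le C/\beta$ for large $\beta$, as required.

In case (b), let $A$ consist of the rows of $M$ with indices outside $I$. The residual of the equations is $z=A(u-v)$. It lies in the range of $A$, so $\|A^Tz\|\ge c\|z\|$. Put $\gamma'=(1+\Delta_1)/2$. We show that the inequality

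$$
\beta\|z\|^2\ge4(\gamma'-1)\delta^2\tag{21}
$$

implies $t\le C/\beta$ and is inherited by the next iterate. It holds at $u^0$ for large $\beta$.

Assume (21) and $\|u-v\|\le2\delta$, and put $p=\beta A^Tz$. Then $\|p\|\ge c\beta\|z\|\ge c\sqrt\beta$, and

$$
g=p+O(1),\qquad M^Te=p+O(1),\qquad\|e\|\le C\|p\|,\qquad
\beta\|z\|^2+\delta^2\le\varphi\le C\beta\|z\|^2 .
$$

Hence both $\tau_{\rm prime}$ and $\tau_{\rm new}$ are at most $C/\beta$. By (20), $u^+\in U$ for large $\beta$. So the projection is inactive, and $z^+=z-tAg$. For large $\beta$ we have $t\,p^Tg\ge\Delta_1\varphi\,p^Tg/\|g\|^2\ge\gamma'\varphi$. Therefore

$$
-z^Tz^+=\frac{t\,p^Tg}{\beta}-\|z\|^2
\ge(\gamma'-1)\|z\|^2+\frac{\delta^2}{\beta}
\ge2\delta\sqrt{\frac{\gamma'-1}{\beta}}\;\|z\| .
$$

The Cauchy–Schwarz inequality gives (21) for $z^+$. ∎

**Remark 2.** Strict complementarity cannot be dropped from (12). Let $I=L=\{1,2\}$, let $M$ be the identity, $q=(-1,0)^T$ and $\Delta_1>1$. Write $u=(1+z,x)$ and start at $z=x=1/(2\beta)$. By (10), $|z|\le1/\beta$ throughout, so

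$$
e=(\beta z,x),\qquad g=((1+\beta)z,2x),\qquad\varphi=\beta z^2+x^2 .
$$

For large $\beta$, the inequality $\beta z^2\ge4(\gamma'-1)x^2$ holds initially. It implies $t\le C/\beta$, $x^+=(1-2t)x$ and $|z^+|\ge(\gamma'-1)|z|+x^2/(\beta|z|)$, so it is inherited as above. Consequently $N(\beta,\varepsilon)\ge c\beta\log(1/(2\beta\varepsilon))$.

Our last result shows that the exponent in Theorem 2 must grow with the dimension. The iterates in the proof simulate a counter with $l-2$ digits, each of which takes about $\log\beta$ values.

**Theorem 4.** *Let $l\ge2$ and $\Delta_1<1<\Delta_2$. There is a strictly feasible problem (1) with $I=L$ and a unique, strictly complementary solution that has the following property. For every large $\beta$, there are $u^0\in[0,2]^l$ and factors $\gamma_k\in[\Delta_1,\Delta_2]$ for which the modified method has*

$$
N(\beta,1/2)\ge c\log^{l-1}\beta .
$$

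*Proof.* **The problem.** Put $m=l-1$ and write $u_i=1+\zeta_i$ for $i\le m$. Define

$$
\xi_i=a_i^T\zeta=\zeta_i-\eta\sum_{j<i}\zeta_j,\qquad w_i=b^i\xi_i\quad(i\le m),\qquad w_l=1 .
$$

Fix $\alpha>0$ with $[1-\alpha,1+\alpha]\subset(\Delta_1,\Delta_2)$. We choose $b$ large and then $\eta>0$ small, depending only on $m$ and $\alpha$. In particular, $m\eta<1/2$ and the matrix $A$ with rows $b^ia_i^T$ is positive definite.

The unique solution is $\zeta=0$, $u_l=0$, and it is strictly complementary. Taking all $\zeta_i=1$ gives a strictly feasible point. We omit the normalization $\|M\|=1$, which only changes $\beta$ by a constant factor.

**One iteration.** Let $z=(w_1,\dots,w_m)_-$, and call row $i$ *violated* if $\xi_i<0$. We shall construct $O(\log^m\beta)$ iterations, starting with $u_l=1$, during which

$$
\|\zeta\|\le C\beta^{-0.4},\qquad\|z\|\ge c\beta^{-0.6},\qquad u_l=1-o(1).\tag{22}
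$$

The symbols $o(\cdot)$ and $\sim$ refer to $\beta\to\infty$, uniformly over these iterations. Under (22),

$$
e=(-\beta z+O(1),\,u_l),\qquad g_B=g=(-\beta A^Tz+O(1),\,1),\qquad\varphi\sim1+\beta\|z\|^2 .
$$

It follows that

$$
\tau_{\rm new}\sim\frac{\beta\|z\|^2}{\beta^2\|A^Tz\|^2},\qquad
\tau\sim\tau_{\rm prime}\sim\frac{1+\beta\|z\|^2}{\beta^2\|A^Tz\|^2}=O(\beta^{-0.8}).
$$

The step has length $o(1)$, so the projection is inactive. For any $\mu\in[1-\alpha,1+\alpha]$, an admissible $\gamma_k$ therefore gives

$$
\zeta^+=\zeta+\mu\,\frac{\|z\|^2+1/\beta}{\|A^Tz\|^2}\,A^Tz+O(\beta^{-0.8}),\qquad u_l^+=u_l-O(\beta^{-0.8}).\tag{23}
$$

The error terms add up to $o(\beta^{-0.7})$ over the whole construction. In particular, the last condition in (22) persists. If only row $j$ is violated, (23) reads

$$
\zeta^+=\zeta+\mu\Big(|\xi_j|+\frac1{\beta b^{2j}|\xi_j|}\Big)\frac{a_j}{\|a_j\|^2}+O(\beta^{-0.8}).\tag{24}
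$$

Thus a very small violation produces a comparatively long step.

**The counter.** Put

$$
K=1+10/\eta^2,\qquad S_n=K^n\beta^{-0.45},\qquad n_*=\lfloor0.05\log_K\beta\rfloor .
$$

For integers $0\le n_2\le\dots\le n_m\le n_*$, we say that the iterate is in *state* $(n_2,\dots,n_m)$ if

$$
-S_{n_*}\le\zeta_1\le-S_0,\qquad\zeta_i=S_{n_i}+o(\beta^{-0.7})\quad(2\le i\le m).
$$

Since $m\eta<1/2$, only row 1 is then violated. We start with $\zeta=(-S_0,S_0,\dots,S_0)$. From each state we proceed in four phases.

*Phase 1.* Use $\mu=1-\alpha$ until $|\zeta_1|<\beta^{-0.47}$. By (24), each iteration multiplies $\zeta_1$ by $\alpha+o(1)$. The phase therefore lasts $\Theta(\log\beta)$ iterations.

If $m=1$ or $n_2=n_*$, the construction ends here. Otherwise let $j$ be the largest index with $n_j=n_2$, and put

$$
S=S_{n_2},\qquad X=(1/\eta-j+2)S,\qquad D=\eta(K-1)S=10S/\eta .
$$

*Phase 2.* One iteration with a suitable $\mu=1+o(1)$ gives $\zeta_1\sim-1/(\beta b^2X)$. By (24), the next iteration increases $\zeta_1$ by $(\mu+o(1))X$. As a function of $\zeta_1$, the quantity $\xi_j$ vanishes at a point asymptotic to $X$. So a suitable $\mu=1+o(1)$ gives

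$$
\xi_j\sim-\frac1{\beta b^{2j}\|a_j\|^2(K-1)S}.
$$

Both prescribed violations lie between $c\beta^{-0.6}$ and $C\beta^{-0.55}$, so the error in (24) is negligible for them. At the new point,

$$
\xi_1\sim X,\qquad\xi_i\sim\eta(j-i)S\quad(2\le i<j),\qquad\xi_i\ge(K/2-1-o(1))S\quad(i>j).
$$

Hence only row $j$ is violated.

*Phase 3.* By (24), one iteration with a suitable $\mu=1+o(1)$ adds $(1+o(1))(K-1)Sa_j$ to $\zeta$, up to the error term, and gives $\zeta_j=KS+O(\beta^{-0.8})$. Since $S,X\le D/10$, we then have

$$
|\zeta_i+D|\le D/4\qquad(i<j).
$$

*Phase 4.* We reset $\zeta_i$ to $S_0$ for $i=j-1,\dots,2$, using one iteration each. Suppose that $\zeta_1,\dots,\zeta_i\in[-3D/2,-D/2]$ and that the later coordinates are asymptotic to a nondecreasing sequence of levels $S_n$. Then exactly the rows $1,\dots,i$ are violated, and $\xi_p=(1+O(\eta))\zeta_p$ for $p\le i$. Moreover,

$$
\|z\|^2=\sum_{p\le i}b^{2p}\xi_p^2,\qquad A^Tz=\sum_{p\le i}b^{2p}|\xi_p|a_p,\qquad1/\beta=o(\|z\|^2).
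$$

The terms with $p=i$ dominate. Thus the vector multiplied by $\mu$ in (23) has $i$-th component $(1+O(b^{-2}+\eta))|\zeta_i|$. Its earlier components are $O(b^{-2}+\eta)D$, and its later components vanish. The constants in these estimates depend only on $m$.

Since $S_0/D\le\eta/10$, a value $\mu=1+O(b^{-2}+\eta)$ gives $\zeta_i^+=S_0+O(\beta^{-0.8})$. For large $b$ and small $\eta$, this $\mu$ is admissible, and each earlier coordinate moves by at most $D/(4m)$. Those coordinates therefore stay in $[-3D/2,-D/2]$ until they are reset.

**The count.** All four phases respect (22). Since $S_0\le D/2$ and $3D/2\le KS\le S_{n_*}$, they end in the state

$$
(0,\dots,0,\ n_j+1,\ n_{j+1},\dots,n_m).
$$

This is the successor of the old state when nondecreasing sequences are ordered lexicographically from the last entry. So all $\binom{n_*+m-1}{m-1}$ states are visited, and each costs $\Theta(\log\beta)$ iterations. The total is $\Theta(\log^m\beta)$, and throughout $d_k\ge u_l^k>1/2$. ∎

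## 6. Conclusion

On a strictly feasible monotone problem without equations, the modified PC method pays only a polylogarithmic price for a large scale of the data, although it never estimates or adjusts that scale. The proof uses both step-sizes. The new one keeps the iterates moving through a stiff run, and the original one makes a profit independent of $\beta$ when the run ends. For a mixed problem with an interior point, over-relaxation can keep the iterates oscillating across the equations, and the price is then linear in $\beta$.

Our constants depend on the problem, so the results do not bound the growth in the dimension seen in the tables of [6]. At fixed accuracy, with relaxation factors free to vary around 1, the optimal exponent in Theorem 2 lies between $l-1$ and $l$. We have not determined it exactly, nor whether it is smaller for a constant relaxation factor.
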